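# The small-ball Bayes formula for one and for several observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how far the formula of Jost, Lê and Tran for posterior distributions, a limit over shrinking balls, extends beyond finite dimensional Riemannian manifolds when the marginal law of one observation is prescribed. First we show that every infinite dimensional Gaussian measure on a separable Hilbert space is the marginal of a model in which the formula diverges almost surely for all sample sizes $k\ge2$. This includes the Gaussian marginals for which it is valid in all models for $k=1$. Then we consider a smooth positive marginal on a compact connected equiregular sub-Riemannian manifold. The formula holds in all models with this marginal for one observation, and it does so for $k\ge 2$ observations if and only if the manifold is Riemannian. Finally, for every $k$ we construct a marginal on a compact subset of $\ell^2$ for which the formula holds in all models for up to $k$ observations, and fails in one model for every larger sample size.

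## 1 Introduction

Measurements have finite precision. It is therefore natural to compute a posterior distribution by conditioning on small balls around the data and letting their radius tend to zero. This procedure needs no dominating measure, which makes it attractive in Bayesian nonparametrics. It goes back to Tjur [19] and Pfanzagl [11]. Jost, Lê and Tran [7, Main Theorem] formulated it for samples of any size from a subset of a finite dimensional Riemannian manifold. They first treat one observation, by differentiating with respect to its marginal law, and then pass to $k$ observations. Our purpose is to show that the second step needs the geometric hypotheses even when the first does not.

Let $\mathcal X$ be a complete separable metric space. As in [7], a *Bayesian statistical model* $(\Theta,\mu,\mathbf p,\mathcal X)$ consists of a probability space $(\Theta,\mu)$ and a Markov kernel $\theta\mapsto p_\theta$ from $\Theta$ to $\mathcal X$. A sample of size $k$ has law $m_k=\int p_\theta^{\otimes k}d\mu$, and $m=m_1$ is the *marginal* of the model. For measurable $B\subset\Theta$, the posterior probability $\mu(B|\cdot)$ is the density of $\int_Bp_\theta^{\otimes k}d\mu$ with respect to $m_k$. With $D_r(x)$ denoting the open ball, the formula in question is

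$$
\mu(B|\mathbf x)=\lim_{r\to0}\mu_r(B|\mathbf x),\qquad 
\mu_r(B|\mathbf x):=\frac{\int_B\prod_{l=1}^kp_\theta(D_r(x_l))\,d\mu}{\int_\Theta\prod_{l=1}^kp_\theta(D_r(x_l))\,d\mu}.\tag{1}
$$

**Definition 1.** A probability measure $m$ on $\mathcal X$ has *property* $(D_k)$ if, in every Bayesian statistical model with marginal $m$ and for every measurable $B$, formula (1) holds for $m_k$-almost all $\mathbf x\in\mathcal X^k$.

**Remark 1.** (1) In [7] the exceptional set is asserted to be independent of $B$. This asks too much. For $p_\theta=\delta_\theta$ and the uniform prior on $[0,1]$, the limit at $x$ gives mass $0$ to $\{x\}$ and mass $1$ to each neighbourhood of $x$. Definition 1 uses a weaker reading, which makes our counterexamples stronger.

(2) The passage to $k$ observations in [7] uses the identity $m_k=m^{\otimes k}$, which fails in the same example. On a Riemannian manifold a different argument gives $(D_k)$ for all $k$ (Proposition 1).

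**Theorem 1 (Main Theorem).**

1. *Let $k\ge2$. A centred Gaussian measure on a separable Hilbert space has property $(D_k)$ if and only if its support is finite dimensional.*
2. *Let $m$ have a smooth positive density on a compact connected equiregular sub-Riemannian manifold, endowed with its Carnot–Carathéodory distance. Then $m$ has property $(D_1)$. For $k\ge2$ it has property $(D_k)$ if and only if the horizontal distribution is the whole tangent bundle.*
3. *For every $k\ge1$ there is a probability measure on a compact subset of $\ell^2$ that has property $(D_n)$ exactly for $n\le k$.*

All our counterexamples have Polish parameter spaces, so they satisfy the Souslin hypothesis of [7].

Property $(D_1)$ is the Lebesgue density theorem for $m$, and it has been studied extensively. Preiss [12] found a Gaussian measure that violates it, and Preiss, Riss and Tišer [14] found one that violates it uniformly. On the other hand, Tišer [17] proved $(D_1)$ for Gaussian measures whose covariance eigenvalues satisfy $\lambda_{n+1}\le n^{-a}\lambda_n$ with $a>5/2$. A spectral condition for differentiation is obtained in the recent preprint [16]. The Vitali covering theorem fails for all infinite dimensional Gaussian measures [18], but by [17] this does not decide $(D_1)$. Theorem 1(1) shows that no decay of the eigenvalues is sufficient once there are two observations.

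On sub-Riemannian manifolds the Besicovitch covering property fails [15], [8]. Through the work of Preiss [13], such failures lead to *some* measure that violates the density theorem. That measure cannot be a smooth volume, which is doubling. In Theorem 1(2) the marginal is a smooth volume, and the failure is produced entirely by the dependence between the observations. To our knowledge, $(D_k)$ for a prescribed marginal and $k\ge2$ has not been considered before.

Let us fix some notation. We give $\mathcal X^k$ the maximum metric, so that $D_r(\mathbf x)=\prod_lD_r(x_l)$. A *Besicovitch family* is a family of closed balls with a common point, none of which contains the centre of another. For a nonzero finite measure $\sigma$ we write $|\sigma|$ for its mass and $\hat\sigma=\sigma/|\sigma|$. The restriction of $m$ to $Q$ is $m_Q$.

In the second section we treat Riemannian sample spaces. In the third section we construct two Gaussian hypotheses with the same marginal between which (1) oscillates. In the fourth section we show that, for a class of doubling measures, a generic symmetric self-coupling violates the density theorem. In the fifth section we construct the measures of Theorem 1(3).

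## 2 Bayes' formula and differentiation of measures

In this section we first relate (1) to ball averages, and then prove the positive assertions for Riemannian sample spaces.

By the definition of the posterior probability,

$$
\mu_r(B|\mathbf x)=\frac1{m_k(D_r(\mathbf x))}\int_{D_r(\mathbf x)}\mu(B|\mathbf y)\,dm_k(\mathbf y).\tag{2}
$$

Hence (1) holds whenever $m_k$ differentiates bounded functions. For $k=1$, the model $p_\theta=\delta_\theta$ shows that $(D_1)$ is equivalent to the density theorem for $m$. In particular doubling measures have property $(D_1)$ [6, Theorem 1.8].

We shall use the following theorem of Preiss [13], see also [1]. Suppose that a complete separable metric space is a countable union of sets $Y_n$, and that for each $n$ the Besicovitch families with centres in $Y_n$ and sufficiently small radii have bounded cardinality. Then every finite Borel measure on it differentiates integrable functions.

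**Proposition 1.** *Every probability measure on a complete connected finite dimensional Riemannian manifold $M$ has property $(D_k)$ for all $k$.*

*Proof.* We combine two known arguments, from [5, 2.8.9] and [8]. Let $K\subset M$ be compact. Choose $s\in(0,1)$ such that $\exp_o$ is $2$-Lipschitz on the ball of radius $s$ for all $o$ within distance $1$ of $K$.

Consider a Besicovitch family of at least two balls with centres $x_a\in K$, radii less than $s$ and common point $o$. Write $x_a=\exp_ov_a$ with $|v_a|=d(o,x_a)>0$. If $|v_b|\le|v_a|$ and $\vartheta$ is the angle between these vectors, then
$$|v_a|<d(x_a,x_b)\le|v_a|-|v_b|+2\vartheta|v_b|.$$
Thus $\vartheta>1/2$, which bounds the cardinality of the family.

Now take a Besicovitch family in $M^k$ with centres $\mathbf x^a\in K^k$ and radii $r_a<s$. Colour each pair $\{a,b\}$ by an index $l$ such that $d(x_l^a,x_l^b)>\max(r_a,r_b)$. A monochromatic subfamily projects to a Besicovitch family in $M$. By Ramsey's theorem the cardinality is again bounded. Preiss's theorem and (2) complete the proof. ∎

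## 3 Gaussian marginals

In this section we prove Theorem 1(1). The finite dimensional case follows from Proposition 1, and the other case from the following more precise statement.

**Theorem 2.** *Let $\gamma=N(0,C)$ be a Gaussian measure with infinite dimensional support on a separable Hilbert space $H$. There are covariance operators $R_0,R_1\le C/2$ and radii $r_j\to0$ with the following property. Consider the model with $\Theta=\{0,1\}\times H$ in which*
$$i\text{ is uniform on }\{0,1\},\qquad u\,|\,i\sim N(0,C-R_i),\qquad p_{(i,u)}=N(u,R_i).$$
*Its marginal is $\gamma$. For $B=\{1\}\times H$, every $k\ge2$ and $m_k$-almost all $\mathbf x$, we have $\mu(B|\mathbf x)\in\{0,1\}$, while*
$$\mu_{r_{2j}}(B|\mathbf x)\to0,\qquad\mu_{r_{2j+1}}(B|\mathbf x)\to1.$$

Thus the data identify the true hypothesis, but the hypothesis selected by (1) depends on the radius alone. Since the radii are deterministic, (1) also fails in probability.

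The operators $R_i$ will have eigenvalues of high multiplicity, as in Preiss's example [12]. This requires no multiplicity in $C$, because the noise can be arbitrarily small. We first estimate small balls with a random centre (Lemma 2), then compare two noise levels on one eigenspace (Lemma 3), and finally assemble the eigenspaces.

### 3.1 Small balls with a random centre

The method of this subsection, exponential tilting, is standard for small balls; for random centres see [4]. We write $K$ for absolute constants and $z_n$ for independent standard normal variables.

**Lemma 1.** *Let $a_n\in[0,1]$, $\sum a_n<\infty$, $\sum b_n^2<\infty$ and $V:=\sum a_n^2\ge8$. Then $T=\sum(\sqrt{a_n}z_n-b_n)^2$ has a $C^1$ density $g$ on $\mathbb R$ with $g\le KV^{-1/2}$ and $|g'|\le KV^{-1}$.*

*Proof.* Two applications of Bernoulli's inequality give
$$|\mathbb Ee^{isT}|\le\prod_n(1+4s^2a_n^2)^{-1/4}\le(1+4s^2)^{-V/4}\le(1+Vs^2/2)^{-2}.$$
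Both bounds follow by Fourier inversion. ∎

**Lemma 2.** *Let $\gamma'$ be a centred Gaussian measure with infinitely many covariance eigenvalues $\lambda_n$, all positive, and put $F_x(s)=\gamma'\{y:\|y-x\|^2<s\}$. For large $t$ there are numbers $\rho_t\to0$ and $\varepsilon_t\to0$, and functions $c_t(x)>0$ and $h_{t,x}(w)\in[0,K]$, such that*
$$
F_x(\rho_t^2-w/t)=c_t(x)\,e^{-w/2}h_{t,x}(w),\qquad|h_{t,x}(w)-h_{t,x}(0)|\le\varepsilon_tw\qquad(w\ge0).\tag{3}
$$
*Moreover, $1/h_{t,x}(0)$ is bounded in $\gamma'$-probability as $t\to\infty$, and $\gamma'$ vanishes on spheres.*

*Proof.* Set
$$a_n=\frac{t\lambda_n}{1+t\lambda_n},\qquad V=\sum a_n^2,\qquad\rho_t^2=\frac1t\sum a_n(2-a_n).$$
Then $V\to\infty$ and $\rho_t\to0$. Put $T=t\|y-x\|^2$, and let $Q=Z_t(x)^{-1}e^{-T/2}\gamma'$ be the tilted probability measure. Under $Q$ the coordinates $y_n$ are independent with laws $N(a_nx_n,a_n/t)$. Writing $x_n=\sqrt{\lambda_n}\xi_n$, we see that $T$ is distributed as
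$$\sum_na_n\bigl(z_n-\sqrt{1-a_n}\,\xi_n\bigr)^2.\tag{4}$$
Let $g$ be its density, given by Lemma 1. Its existence shows that spheres are null. Undoing the tilt, we obtain
$$F_x(s)=Z_t(x)e^{ts/2}\int_0^\infty e^{-v/2}g(ts-v)\,dv.$$
Hence (3) holds with $c_t=Z_te^{t\rho_t^2/2}V^{-1/2}$, $\varepsilon_t=KV^{-1/2}$ and
$$h_{t,x}(w)=\sqrt V\int_0^\infty e^{-v/2}g(t\rho_t^2-w-v)\,dv.$$
Since $h_{t,x}(0)\ge2\sqrt Vg(t\rho_t^2)-KV^{-1/2}$, it remains to bound $\sqrt Vg(t\rho_t^2)$ from below.

For fixed $x$, let $M$ and $\sigma^2$ be the mean and variance of (4), and let $\Lambda$ be the sum of the fourth central moments of its terms. Always $\sigma^2\ge2V$. When $x\sim\gamma'$, the $\xi_n$ are independent standard normal, and
$$\mathbb EM=t\rho_t^2,\qquad\operatorname{Var}M\le2V,\qquad\mathbb E\sigma^2\le6V,\qquad\mathbb E\Lambda\le KV.$$
Given $\epsilon>0$, there is therefore an $A$, independent of $t$, such that with $\gamma'$-probability at least $1-\epsilon$
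$$|M-t\rho_t^2|\le A\sqrt V,\qquad\sigma^2\le AV,\qquad\Lambda\le AV.\tag{5}$$

Take any sequence of pairs $(t,x)$ that satisfy (5), with $t\to\infty$. By Lyapunov's theorem, $(T-M)/\sigma$ converges in law to $N(0,1)$. By Lemma 1 the densities of these variables are uniformly bounded and uniformly Lipschitz. They therefore converge locally uniformly to the standard normal density. As $|t\rho_t^2-M|/\sigma\le A$, we get
$$\liminf\sqrt Vg(t\rho_t^2)\ge(2\pi A)^{-1/2}e^{-A^2/2}.$$
This completes the proof of Lemma 2. ∎

### 3.2 Comparison of two noise levels

Fix $k\ge2$ and $d\ge0$. For $v>0$ and $b=(b_1,\dots,b_k)\in(\mathbb R^N)^k$ put
$$U_l=|w_l|^2+|w+\sqrt v\,z_l-b_l|^2,\qquad U=\max_lU_l,$$
$$G_v(b)=\int_{(\mathbb R^d)^k}\int_{\mathbb R^N}\mathbb E\,e^{-U/2}\,dw\,dw_1\cdots dw_k,$$
where $z_1,\dots,z_k$ are now independent standard normal vectors in $\mathbb R^N$.

**Lemma 3.** *Let $v_0\in\{\frac12,1\}$, and let the $b_l$ be independent with law $N(0,v_0I_N)$. Then $G_{1/2}(b)/G_1(b)\to\infty$ in probability as $N\to\infty$.*

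*Proof.* Define $\bar G_v$ like $G_v$, with $U$ replaced by $\bar U=k^{-1}\sum_lU_l$. Gaussian integration gives
$$\bar G_v(b)=c\,(k+v)^{-(k-1)N/2}\exp\Bigl(-\frac{\sum_l|b_l-\bar b|^2}{2(k+v)}\Bigr),$$
where $\bar b=k^{-1}\sum_l b_l$ and $c$ does not depend on $v$ or $b$. Since $\sum_l|b_l-\bar b|^2=v_0(k-1)N+O_P(\sqrt N)$, we have
$$
\log\frac{\bar G_{1/2}(b)}{\bar G_1(b)}=\frac{(k-1)N}2\bigl(\psi(1)-\psi(\tfrac12)\bigr)+O_P(\sqrt N),\tag{6}
$$
where $\psi(v)=\log(k+v)+v_0/(k+v)$. This function is strictly increasing, because $v_0<k$.

To return to $G_v$, keep the law of $b$ and, given $b$, let $(z,w,w_1,\dots,w_k)$ have the probability law obtained by normalizing the integrand of $\bar G_v(b)$. Denote the resulting expectation by $\tilde{\mathbb E}$. Jensen's inequality gives
$$0\le\log(\bar G_v/G_v)\le\tfrac12\tilde{\mathbb E}[U-\bar U\,|\,b].$$
Under this law the $w_l$ are independent $N(0,kI_d)$ vectors. The $N$ coordinates of $(b,z,w)$ are independent copies of one Gaussian vector, whose law does not depend on $N$ and is invariant under permutations of $l$. Thus $U_l-\bar U$ is centred and has variance $O(N)$. Consequently
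$$\tilde{\mathbb E}(U-\bar U)\le\sum_l\tilde{\mathbb E}|U_l-\bar U|=O(\sqrt N).$$
So (6) also holds for $G_{1/2}/G_1$, which proves the lemma. ∎

### 3.3 Proof of Theorem 2

We may assume that $C$ is injective, with eigenvectors $e_n$ and eigenvalues $\lambda_n$. We shall divide the indices into consecutive blocks $I_j$ of size $N_j\ge j$ and choose numbers $t_j\ge2/\min_{n\in I_j}\lambda_n$. Let $\bar\jmath\in\{0,1\}$ be the parity of $j$. For $n\in I_j$ we define
$$R_ie_n=\frac{v_{ij}}{t_j}e_n,\qquad v_{ij}=\begin{cases}1/2&\text{if }i=\bar\jmath,\\1&\text{otherwise.}\end{cases}$$
Let $P_i$ be the law of a sample of size $k$ given $i$. Each observation has law $\gamma$ under both $P_0$ and $P_1$. Our aim is to achieve
$$
P_{i_0}\bigl\{\mathbf x:\ P_{\bar\jmath}(D_{r_j}(\mathbf x))>j\,P_{1-\bar\jmath}(D_{r_j}(\mathbf x))\bigr\}>1-2^{-j}\tag{7}
$$
for all $j$, all $2\le k\le j+1$ and $i_0=0,1$.

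*Step 1.* Suppose that the first $j-1$ blocks have been chosen, with total size $d$. In this step we obtain (7) for the truncated model in which $R_0$ and $R_1$ vanish beyond $I_j$. Write $N=N_j$, $t=t_j$ and $H=\mathbb R^d\oplus\mathbb R^N\oplus H'$. Under $P_i$ the sample has three independent parts:

- The components in $\mathbb R^d$ have a nondegenerate Gaussian density $f_i$ on $(\mathbb R^d)^k$, which does not depend on $N$ or $t$. If $d=0$ we put $f_i=1$.
- The components in $\mathbb R^N$ are $u+\sqrt{v_{ij}/t}\,z_l$. The Gaussian density $\phi_{i,t}$ of $u$ converges uniformly, as $t\to\infty$, to a positive density $\phi$ that does not depend on $i$.
- The components in $H'$ all coincide, and their law is the projection $\gamma'$ of $\gamma$.

Accordingly, write a sample from $P_{i_0}$ as $x_l=(x_l^\circ,\ u_t+b_l/\sqrt t,\ x')$. We realize these samples on one probability space, so that only $u_t$ depends on $t$ and $u_t\to u_\infty$.

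Take $r=\rho_t$ from Lemma 2. To compute $P_i(D_r(\mathbf x))$, integrate first over the common component in $H'$. Then substitute $x_l^\circ+w_l/\sqrt t$ for the components in $\mathbb R^d$, and $u_t+w/\sqrt t$ for $u$. By (3),
$$P_i(D_r(\mathbf x))=c_t(x')\,t^{-(kd+N)/2}J_i,$$
$$J_i=\iint f_i\Bigl(\mathbf x^\circ+\frac{(w_1,\dots,w_k)}{\sqrt t}\Bigr)\,\phi_{i,t}\Bigl(u_t+\frac w{\sqrt t}\Bigr)\,\mathbb E\bigl[e^{-U/2}h_{t,x'}(U)\bigr]\,dw\,dw_1\cdots dw_k,$$
where $U$ is as in Subsection 3.2 with $v=v_{ij}$.

The densities are bounded and $(1+U)e^{-U/2}$ is integrable. Hence Lemma 2 and dominated convergence give
$$J_i/h_{t,x'}(0)\to f_i(\mathbf x^\circ)\,\phi(u_\infty)\,G_{v_{ij}}(b)$$
in probability. It follows that, in probability,
$$\frac{P_{\bar\jmath}(D_r(\mathbf x))}{P_{1-\bar\jmath}(D_r(\mathbf x))}\longrightarrow\frac{f_{\bar\jmath}(\mathbf x^\circ)}{f_{1-\bar\jmath}(\mathbf x^\circ)}\cdot\frac{G_{1/2}(b)}{G_1(b)}\qquad(t\to\infty).$$
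The first factor is positive and its law does not depend on $N$. By Lemma 3 we can choose $N_j\ge j$ such that, for all sufficiently large $t_j$, the truncated model satisfies (7) with $r_j=\rho_{t_j}<1/j$.

*Step 2.* We claim that there is a $\delta_j>0$ such that (7) persists for every choice of the later blocks with $\sum_{j'>j}N_{j'}/t_{j'}\le\delta_j$.

Otherwise there is a sequence of choices violating (7), for a fixed pair $(k,i_0)$, along which this sum tends to zero. The corresponding laws $P_i^{(q)}$ converge weakly to the truncated laws $P_i$, since their covariances converge in trace norm. The marginals of $P_i$ vanish on spheres, so
$$P_i^{(q)}(D_{r_j}(\mathbf x^{(q)}))\to P_i(D_{r_j}(\mathbf x))\quad\text{whenever }\mathbf x^{(q)}\to\mathbf x.$$
By the extended continuous mapping theorem, the pair of ball probabilities in (7) converges in law. The inequality between them is an open condition. Hence (7) holds for large $q$, a contradiction.

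*Completion of the proof.* Choose the blocks inductively by Step 1, with $t_j$ so large that $N_j/t_j\le2^{-j}\delta_{j'}$ for all $j'<j$. Then (7) holds for every $j$ in the full model. By the Borel–Cantelli lemma, almost surely
$$\mu_{r_j}(\{\bar\jmath\}\times H\,|\,\mathbf x)>\frac j{j+1}\qquad\text{for all large }j.$$
Finally, under $P_i$,
$$\frac{t_j}{2N_j}\sum_{n\in I_j}\langle x_1-x_2,e_n\rangle^2-v_{ij}\to0$$
almost surely, because $N_j\ge j$. So two observations determine $i$. This completes the proof of Theorem 2. ∎

## 4 Doubling marginals and sub-Riemannian manifolds

In this section we prove a general theorem on doubling measures (Theorem 3) and deduce Theorem 1(2). The classical way to violate the density theorem is to put most of the mass at the centres of a large Besicovitch family, and a small mass, larger than that of any one centre, at its common point [13]. A doubling measure is a superposition of such configurations, which conceal one another. We use the second observation to separate them.

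### 4.1 Generic couplings

Let $\mathcal X$ be compact. An *$(N,c)$-family at $(x,R)$* consists of points $x_0,\dots,x_N$ within distance $R$ of $x$ and radii $r_1,\dots,r_N\le R$ such that
$$
d(x_i,x_0)\le r_i-cR,\qquad d(x_i,x_j)\ge r_i+cR\qquad(1\le i,j\le N,\ i\ne j).\tag{8}
$$
For $0<c\le1$ let $K_{N,c}$ be the set of points $x$ that admit such a family for every $R\le c$. It is closed, and it increases as $c$ decreases.

Let $\Gamma$ be the set of symmetric probability measures on $\mathcal X^2$ with both marginals $m$. It is compact and metrizable in the weak topology. Each $\pi\in\Gamma$ defines a model with marginal $m$, namely
$$
\Theta=\mathcal X^2,\qquad\mu=\pi,\qquad p_\theta=\tfrac12(\delta_{\theta_1}+\delta_{\theta_2}).\tag{9}
$$

**Theorem 3.** *Let $m$ be a doubling probability measure without atoms on a compact metric space. Assume that $m(\bigcup_cK_{N,c})=1$ for every $N$. Then all $\pi$ in a dense $G_\delta$ subset of $\Gamma$ vanish on the diagonal and have the following property. For every $\epsilon>0$ there is a symmetric open set $B\subset\mathcal X^2$ with $\pi(B)<\epsilon$ and*
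$$
\limsup_{r\to0}\frac{\pi(B\cap D_r(z))}{\pi(D_r(z))}=1\qquad\text{for }\pi\text{-almost all }z.\tag{10}
$$
*In the model (9), formula (1) fails for this $B$ with probability at least $(1-2^{1-k})(1-\epsilon)$, for every $k\ge2$.*

For a Borel function $\varphi:\mathcal X^2\to[0,1]$ put
$$E_\epsilon(\pi,\varphi)=\Bigl\{z:\ \int_{D_r(z)}\varphi\,d\pi>(1-\epsilon)\,\pi(D_r(z))\text{ for some }r<\epsilon\Bigr\}.$$
Let $\Gamma_\epsilon$ be the set of $\pi\in\Gamma$ that give the diagonal mass less than $\epsilon$ and admit a symmetric continuous $\varphi$ with
$$
\int\varphi\,d\pi<\epsilon,\qquad\pi(E_\epsilon(\pi,\varphi))>1-\epsilon.\tag{11}
$$

**Proposition 2.** *Under the assumptions of Theorem 3, $\Gamma_\epsilon$ is open and dense in $\Gamma$ for every $\epsilon\in(0,1)$.*

*Proof of Theorem 3, assuming Proposition 2.* By Baire's theorem, $\bigcap_j\Gamma_{2^{-j}}$ is a dense $G_\delta$ set. Let $\pi$ belong to it, with corresponding functions $\varphi_j$, and put $B_j=\{\varphi_j>1/2\}$. Then $\pi(B_j)<2^{1-j}$. Every point of $E_{2^{-j}}(\pi,\varphi_j)$ is the centre of a ball of radius less than $2^{-j}$ in which $B_j$ has relative measure at least $1-2^{1-j}$. By the Borel–Cantelli lemma, $B=\bigcup_{j\ge J}B_j$ satisfies (10). For large $J$ we also have $\pi(B)<\epsilon$.

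In the model (9), a sample contains both points of $\theta=(x,y)$ with probability $1-2^{1-k}$, independently of $\theta$. In that case $\mu(B|\mathbf x)=1_B(x,y)$. For $2r<d(x,y)$, the product in (1) is $2^{-k}$ times the indicator of the union of $D_r((x,y))$ and $D_r((y,x))$. So $\mu_r(B|\mathbf x)$ is the ratio in (10), and (1) fails almost surely when $\theta\notin B$. ∎

### 4.2 Proof of Proposition 2

*Step 1: openness.* In the definition of $E_\epsilon$ we may replace $\pi(D_r(z))$ by the measure of the closed ball, as one sees by decreasing $r$ slightly. For continuous $\varphi$, the left side of the defining inequality is then lower semicontinuous in $(\pi,z)$, and the right side is upper semicontinuous. Thus $\{(\pi,z):z\in E_\epsilon(\pi,\varphi)\}$ is open. It follows that $\pi\mapsto\pi(E_\epsilon(\pi,\varphi))$ is lower semicontinuous. Since the diagonal is closed, $\Gamma_\epsilon$ is open.

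It suffices to verify (11) with a symmetric Borel function. Indeed, approximate it in $L^1(\pi)$ by symmetric continuous functions $\varphi_q$ with values in $[0,1]$. Every point of $E_\epsilon(\pi,\varphi)$ lies in $E_\epsilon(\pi,\varphi_q)$ for large $q$, and Fatou's lemma applies.

*Step 2: cubes and constants.* By Christ's theorem [3, Theorem 11], there are nested finite partitions $\mathcal Q_n$ of $\mathcal X$, up to null sets, into open sets called cubes. There are also constants $\delta\in(0,1)$ and $a_0,C_1,C_2,\alpha>0$ such that each $Q\in\mathcal Q_n$ has diameter at most $C_1\delta^n$, contains a ball $D_{a_0\delta^n}(z_Q)$, and satisfies
$$m\{x\in Q:d(x,\mathcal X\setminus Q)\le\tau\delta^n\}\le C_2\tau^\alpha m(Q)\qquad(\tau>0).$$
Write $Q^\circ=D_{a_0\delta^n/2}(z_Q)$. Doubling gives $m(Q)\le C_3m(Q^\circ)$. Since $m$ has no atoms, $\beta_n:=\max_{Q\in\mathcal Q_n}m(Q)\to0$.

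Every $\pi_0\in\Gamma$ is the weak limit of the couplings $\sum_{U,V\in\mathcal Q_n}\pi_0(U\times V)\,\hat m_U\otimes\hat m_V$. So it is enough to approximate a fixed $\pi_1\in\Gamma$ with $\pi_1\le A\,m\otimes m$ for some $A$. For all large $n$ we shall construct $\pi\in\Gamma_\epsilon$ with
$$
\sum_{U,V\in\mathcal Q_n}|\pi(U\times V)-\pi_1(U\times V)|<2\epsilon.\tag{12}
$$
As $\Gamma_\epsilon$ decreases when $\epsilon$ decreases, this proves density.

Put $\eta=\epsilon/8$ and choose, in this order:

- an integer $M\ge2$ with $1/(M+1)<\eta$, and $N=M^2$;
- $\tau\le a_0/6$ with $C_2(2\tau)^\alpha<\eta$;
- $c\le1$ with $C_3m(\mathcal X\setminus K_{N,c})<\eta$;
- an integer $s\ge1$ with $C_1\delta^s\le c\tau/8$;
- $\kappa\in(0,1)$ such that $m(Q')\ge\kappa m(Q)$ whenever $Q'\subset Q$ is a cube $s$ generations later, which is possible by doubling;
- an integer $T\ge1$ with $(1-\kappa)^T<\eta$.

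These constants do not depend on $n$. We assume $\tau\delta^n<\min(c,\epsilon)$.

*Step 3: decomposition of $m$.* Call a cube $Q\in\mathcal Q_l$, $l\ge n$, *good* if $Q^\circ$ meets $K_{N,c}$. In each generation the other cubes have total measure less than $\eta$.

For a good cube take an $(N,c)$-family at $(x,R)$, with $x\in Q^\circ\cap K_{N,c}$ and $R=\tau\delta^l$. For $0\le i\le N$ choose a cube $Q_i\in\mathcal Q_{l+s}$ that meets $D_{cR/8}(x_i)$. It lies in $D_{cR/4}(x_i)$. By (8) and $3R\le a_0\delta^l/2$, for $i\ge1$ and $y\in Q_i$ we have
$$
Q_0\cup Q_i\subset D_{r_i}(y)\subset Q,\qquad D_{r_i}(y)\cap Q_j=\emptyset\quad(j\ne0,i).\tag{13}
$$
In particular the $Q_i$ are distinct. Define
$$\sigma_Q=\kappa\,m(Q)\Bigl(\hat m_{Q_0}+\frac1M\sum_{i=1}^N\hat m_{Q_i}\Bigr).$$
Then $\sigma_Q\le m_Q$ and $|\sigma_Q|\ge\kappa m(Q)$. We call the part on $Q_0$ the *hub*, and the other $N$ parts the *arms*. The hub is $M$ times heavier than each arm, but it carries only the fraction $1/(M+1)$ of the mass.

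Set $\omega_0=m$, and for $0\le t<T$ set
$$\omega_{t+1}=\omega_t-\sum_{Q\in\mathcal Q_{n+ts}\text{ good}}\frac{\omega_t(Q)}{m(Q)}\,\sigma_Q.$$
By induction $\omega_t$ has a constant density in $[0,1]$ with respect to $m$ on each cube of $\mathcal Q_{n+ts}$. Moreover $|\omega_{t+1}|\le(1-\kappa)|\omega_t|+\kappa\eta$. Hence $|\omega_T|<2\eta$.

For $U\in\mathcal Q_n$ we form two lists of measures.

- $\mathcal A(U)$ consists of the nonzero multiples of the $\sigma_Q$, $Q\subset U$, subtracted above.
- $\mathcal B(U)$ consists of the measures $m_Q$, where $Q\in\mathcal Q_{n+Ts}$ lies in $U$ and all its points have distance greater than $\tau\delta^n$ from $\mathcal X\setminus U$.

The sum of either list is at most $m_U$. Summed over $U$, the missing mass is less than $2\eta$ for the lists $\mathcal A$, and less than $\eta$ for the lists $\mathcal B$. Each list has at most $L:=\sum_{t=0}^T\kappa^{-t}$ members. The essential point is that $L$ does not depend on $n$.

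*Step 4: the coupling.* Enumerate $\mathcal Q_n$ as $U_1,U_2,\dots$ and put $w_{ab}=\pi_1(U_a\times U_b)$. Then $w_{ab}=w_{ba}\le A\beta_nm(U_a)$. Define $q_a^\pm$ by
$$\sum_{b>a}w_{ab}=q_a^+m(U_a),\qquad\sum_{b<a}w_{ab}=q_a^-m(U_a),$$
so that $q_a^++q_a^-\le1$.

Fix $a$. Starting from $0$, lay intervals of lengths $w_{ab}$, $b>a$, end to end. Do the same with intervals of lengths $q_a^+|\sigma|$, $\sigma\in\mathcal A(U_a)$. If the interval of $b$ lies in the interval of $\sigma$, set $\sigma_{ab}=\sigma$. An unassigned interval either lies beyond all intervals of the second kind or contains one of their right endpoints in its interior. So the unassigned indices $b$ have total weight at most
$$m(U_a)-\sum_{\sigma\in\mathcal A(U_a)}|\sigma|+LA\beta_nm(U_a).$$
In the same way, for fixed $b$, assign measures $\nu_{ab}\in\mathcal B(U_b)$ to the indices $a<b$, using the lengths $q_b^-|\nu|$.

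Summing over the pairs $a<b$ that received both measures, define
$$\pi'=\sum w_{ab}\,(\hat\sigma_{ab}\otimes\hat\nu_{ab}+\hat\nu_{ab}\otimes\hat\sigma_{ab}).$$
On $U_a$, the marginal $m'$ of $\pi'$ is at most $(q_a^++q_a^-)m_{U_a}\le m_{U_a}$. For large $n$,
$$1-|\pi'|\le6\eta+(4L+1)A\beta_n<7\eta.$$
Put $\pi''=(m-m')\otimes(m-m')/(1-|\pi'|)$, or $\pi''=0$ if $|\pi'|=1$. Then $\pi=\pi'+\pi''$ belongs to $\Gamma$, satisfies (12), and gives the diagonal mass less than $7\eta$.

*Step 5: verification of (11).* Split $\pi'=\pi^{\rm hub}+\pi^{\rm arm}$ according to the parts of the measures $\sigma_{ab}$. Let $\varphi$ be a symmetric density of $\pi^{\rm hub}+\pi''$ with respect to $\pi$. Then $\int\varphi\,d\pi<8\eta=\epsilon$ and $|\pi^{\rm arm}|>1-\epsilon$.

Let $z=(y,y')$, where $y$ lies in the $i$-th arm of $\sigma_{ab}$ and $y'$ lies in the cube of $\nu_{ab}$. Take $r=r_i$, so that
$$c\tau\delta^{n+(T-1)s}\le r\le\tau\delta^n.$$
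The ball $D_r(y')$ lies in $U_b$ and contains the whole cube of $\nu_{ab}$. Together with (13), this shows that the part of $\pi'$ in $D_r(z)$ consists of exactly one hub and one arm. The average of $\varphi$ over $D_r(z)$ is therefore at least $M/(M+1)>1-\epsilon$. The mirror images of these points behave in the same way. So $\pi^{\rm arm}$ is carried by $E_\epsilon(\pi,\varphi)$, and (11) follows. This completes the proof of Proposition 2. ∎

### 4.3 Proof of Theorem 1(2)

We use three known facts about a compact connected equiregular sub-Riemannian manifold $\mathcal X$.

1. A measure with a smooth positive density is doubling [10].
2. At each point $x$, the pointed spaces $(\mathcal X,R^{-1}d,x)$ converge in the Gromov–Hausdorff sense, as $R\to0$, to a Carnot group with its Carnot–Carathéodory distance. This group is non-abelian if the horizontal distribution is proper [9], [2].
3. A non-abelian Carnot group with this distance contains Besicovitch families of arbitrarily large finite cardinality [8]; see [15] for earlier cases, including the Heisenberg group.

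The first fact gives $(D_1)$. If the distribution is the whole tangent bundle, Proposition 1 gives $(D_k)$ for all $k$.

Suppose that the distribution is proper, and fix $x$ and $N$. Take a Besicovitch family of $N$ balls in the tangent group at $x$. After a translation and a dilation, its common point is the identity and its radii are less than $1/2$. Enlarge the radii slightly. Then (8) holds with $R=1$ and some positive constant $2c$ in place of $c$.

By the second fact there is an $(N,c)$-family at $(x,R)$ for all small $R$. Hence $x\in\bigcup_cK_{N,c}$. Theorem 3 now shows that $(D_k)$ fails for every $k\ge2$. ∎

## 5 Every sample size occurs as a threshold

In this section we prove Theorem 1(3). We first construct the space and the marginal. Then we prove $(D_n)$ for $n\le k$ (Proposition 3), and give one model that violates it for all $n>k$ (Proposition 4).

### 5.1 The sample space

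Fix $k\ge1$ and put $N_j=4^j$ and $h_j=2^{-(2k+1)j}$. Thus
$$
h_jN_j^n\le2^{-j}\quad(n\le k),\qquad h_jN_j^n\ge2^j\quad(n>k).\tag{14}
$$
Let $\mathcal X=\prod_{j\ge1}\{0,1,\dots,N_j\}$. Under $m$ the digits $x(j)$ are independent. The $j$-th digit equals $0$ with probability $h_j$, and is otherwise uniform on $\{1,\dots,N_j\}$.

Choose orthonormal vectors $e_{v,a}\in\ell^2$, indexed by the words $v=(x(1),\dots,x(j-1))$ and the digits $0\le a\le N_j$. Put $u_{v,0}=e_{v,0}$, and $u_{v,a}=\frac12e_{v,0}+\frac{\sqrt3}2e_{v,a}$ for $a\ge1$. We embed $\mathcal X$ as a compact subset of $\ell^2$ by
$$x\mapsto\sum_j2^{-j}u_{(x(1),\dots,x(j-1)),\,x(j)}.$$
If $x$ and $y$ first differ in the $j$-th digit, then
$$d(x,y)^2=\begin{cases}\frac53\,4^{-j}&\text{if }x(j)=0\text{ or }y(j)=0,\\[2pt]\frac{13}6\,4^{-j}&\text{otherwise.}\end{cases}$$

Let $C_j(x)$ be the set of points that share their first $j$ digits with $x$. Let $C_j^+(x)$ be the set of points $y\in C_{j-1}(x)$ with $y(j)\in\{x(j),0\}$. If $x(j)\ne0$, then
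$$
D_r(x)=\begin{cases}C_j(x)&\text{for }\frac{13}6\,4^{-j-1}<r^2\le\frac53\,4^{-j},\\[2pt]C_j^+(x)&\text{for }\frac53\,4^{-j}<r^2\le\frac{13}6\,4^{-j}.\end{cases}\tag{15}
$$
For $\mathbf x\in\mathcal X^n$ we write $C_j(\mathbf x)$ and $C_j^+(\mathbf x)$ for the corresponding products.

### 5.2 Validity and failure of the formula

**Proposition 3.** *The measure $m$ has property $(D_n)$ for every $n\le k$.*

*Proof.* Consider any model with marginal $m$. Since $\sum h_j<\infty$, almost every sample has only finitely many zero digits. Put
$$Y_j(\mathbf x)=\frac{m_n(C_j^+(\mathbf x)\setminus C_j(\mathbf x))}{m_n(C_j(\mathbf x))}$$
if no $x_l(j)$ vanishes, and $Y_j(\mathbf x)=0$ otherwise.

The integral of $Y_j$ is at most the sum of $m_n(C_j^+\setminus C_j)$ over the distinct cylinders $C_j$ without a zero in place $j$. A point of $\mathcal X^n$ is counted at most $N_j^n$ times in this sum, and only if one of its $j$-th digits is zero. By (14),
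$$\int Y_j\,dm_n\le n\,h_jN_j^n\le n2^{-j}.$$
Hence $Y_j\to0$ almost surely.

The averages of $\mu(B|\cdot)$ over $C_j(\mathbf x)$ converge almost surely to $\mu(B|\mathbf x)$ by the martingale convergence theorem. For large $j$, the averages over $C_j^+(\mathbf x)$ differ from them by at most $Y_j$. Now apply (2) and (15). ∎

Let $\Theta$ be the countable set of finite subsets $S\subset\{1,2,\dots\}$. Under the prior $\mu$, the events $\{j\in S\}$ are independent with probabilities $h_j$. Under $p_S$ the digits are independent. The $j$-th digit is $0$ if $j\in S$, and uniform on $\{1,\dots,N_j\}$ otherwise. This model has marginal $m$.

**Proposition 4.** *Let $n>k$ and $r_j=\sqrt2\cdot2^{-j}$. For every $S\in\Theta$ and $p_S^{\otimes n}$-almost every $\mathbf x$,*
$$\mu(\{S\}|\mathbf x)=1,\qquad\mu_{r_j}(\{S\}|\mathbf x)\to0.$$

*Proof.* The first assertion holds because $S$ is the set of places of the zero digits of $x_1$. For $j\notin S$ we have $D_{r_j}(\mathbf x)=C_j^+(\mathbf x)$ by (15). Different places $j$ are independent under the joint law of the parameter and the sample. Therefore, by (14),
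$$\mu_{r_j}(\{S':j\in S'\}\,|\,\mathbf x)=\frac{h_j}{h_j+(1-h_j)N_j^{-n}}\ge\frac1{1+2^{-j}}.$$
This set of parameters does not contain $S$, which proves the second assertion. ∎

Propositions 3 and 4 complete the proof of Theorem 1.

**Remark 2.** (1) The last model has a countable parameter space and is dominated by $m$. A single observation determines the parameter. Formula (1) recovers it from up to $k$ observations, and no longer does so when one more is added.

(2) The radii in Theorem 2 and Proposition 4 are deterministic. In Theorem 3 they depend on the sample, so that theorem concerns almost sure convergence only.
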